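\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A critical tail scale for moment recovery of Gaussian location mixtures in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when dimension makes it harder to recover a Gaussian location mixture from the moments of its mixing law \(\nu\). Under the budget \(\int e^{|u|^2/(2s)}d\nu\le B\), Do and Dao proved that the minimax total variation error at degree \(N\) has exponential base \(q=\sqrt{s/(s+2)}\) in dimension \(d=o(N)\), and left larger dimensions open. We show that the answer changes at a critical scale \(s_c\) with \(0<s_c<19\). Fix \(s\) and \(B>1\). For \(s<s_c\) the error has order \(q^N/\sqrt N\) uniformly over all dimensions. For \(s>s_c\) it is larger by a factor exponential in \(\min(d,N)\), so the hypothesis \(d=o(N)\) is necessary. The critical scale equals \((2\alpha-1)/(1-\alpha)\), where \(\alpha\) is the best exponent in a dimension-free Gaussian inequality for measures with a spectral gap. The main step is to prove that \(\alpha\) exceeds the value \(1/2\) given by second moments. The resulting lower bound on \(s_c\) is very small, and its numerical value remains open.
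\end{abstract}

\section{Introduction}\label{sec:intro}

Is the hardest mixing law always one-dimensional? We are given the moments through degree \(N\) of a probability measure \(\nu\) on \(\R^d\), and we know that \(\int e^{|u|^2/(2s)}d\nu(u)\le B\). The task is to output a distribution close to \(\nu*N(0,I_d)\). Write \(E_{N,d}(s,B)\) for the minimax total variation error, and put
\[
m=N+1,\qquad q=\sqrt{s/(s+2)} .
\]
Do and Dao \cite[Theorems 4.5 and 4.10]{DD26} proved that \(E_{N,1}\) has order \(q^m/\sqrt m\), and that \(E_{N,d}^{1/m}\to q\) when \(d=o(N)\). Their lower bound is carried by a line, and the radial examples that they tested in proportional dimension have a smaller base \cite[Proposition 4.12]{DD26}. They ask for the base when \(d\) is comparable to \(N\) or larger.

The hypothesis \(d=o(N)\) could be a limitation of their reconstruction. It could also mark the point at which high-dimensional laws begin to hide more from their moments. We show that each explanation is correct on an interval of tail scales, and we characterize the point that separates the two intervals.

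\subsection{Main results}\label{sec:results}

\textbf{The threshold.} \emph{Theorem A} (Theorem~\ref{thm:main}). There is a number \(s_c\in(0,19)\) with the following properties, for all \(B>1\) and \(N,d\ge1\). If \(s<s_c\), then
\[
c\,\frac{q^m}{\sqrt m}\le E_{N,d}(s,B)\le C\,\frac{q^m}{\sqrt m}.
\]
If \(s>s_c\), then
\[
c\,e^{c\min(d,N)}\frac{q^m}{\sqrt m}\le E_{N,d}(s,B)\le C\,e^{C\min(d,N)}\frac{q^m}{\sqrt m}.
\]
The positive constants \(c,C\) depend only on \(s\) and \(B\). The bound \(E_{N,d}(s,B)\le Bq^m\) holds for every \(s\le s_c\).

Thus for \(s\le s_c\) the dimension hypothesis in the base theorem of \cite{DD26} can be deleted, and for \(s>s_c\) it cannot be weakened at all. The upper bounds are attained by any admissible law with the given moments. We make no claim about the cost of finding one.

\medskip
\textbf{The critical scale.} Let \(\rho\) be a complex measure on \(\R^d\) whose Fourier transform vanishes on the centered ball of radius \(R\), and let \(Z\) be a standard Gaussian vector. Let \(\alpha\) be the largest constant for which
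\begin{equation}\label{eq:alpha}
\E|\hat\rho(Z)|\le e^{-\alpha R^2/2}\,\|\rho\|
\end{equation}
holds for all \(d\), \(R\) and \(\rho\). Here \(\|\rho\|\) is the total mass of \(|\rho|\).

\emph{Theorem B} (Theorems~\ref{thm:half} and~\ref{thm:main}). We have \(1/2<\alpha<20/21\) and
\[
s_c=\frac{2\alpha-1}{1-\alpha}.
\]

On the line, the Gaussian tail bound gives \eqref{eq:alpha} with exponent one. When \(d\) is much larger than \(R^2\), the vector \(Z\) almost never enters the ball, and that bound gives nothing.

\subsection{Comparison with the dimension-uniform bound}\label{sec:key-step}

The previous bound valid in every dimension is \(Bq_{\mathrm u}^m\), where \(q_{\mathrm u}^{-2}=(\sqrt{(s+4)^2+16}-4)/s\) \cite[Proposition 4.9]{DD26}. We have \(q_{\mathrm u}>q\) for every \(s\), and \(q_{\mathrm u}/q\to1.098\ldots\) as \(s\downarrow0\). The refinement for proportional dimension in \cite[Proposition 4.11]{DD26} also stays above \(q\). Theorem A therefore improves the upper bound exponentially for \(s\le s_c\), and the lower bound exponentially for \(s>s_c\), once \(d\) is at least proportional to \(N\).

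The main obstruction is the following. A second-moment argument gives \(\alpha\ge1/2\), which says only that \(s_c\ge0\). The exponent in that argument is sharp, already on the line (Remark~\ref{rem:second}). We must show that \(|\hat\rho|^2\) can have nearly maximal Gaussian mean only by concentrating on a rare event.

We do this by sorting the points \(\xi\) according to the mass that \(|\rho|\) puts near them. Points with little nearby mass contribute less than the maximum. The other points lie in few balls, and pairs of distant balls determine few directions. Such pairs matter only when \(Z\) is large in one of those directions. To separate the two kinds of point without losing the cancellation in \(\rho\), we use an analytic cutoff and two different mass thresholds. Figure~\ref{fig:roadmap} shows where this step enters.

\begin{figure}[ht]
\centering\footnotesize
\[
\begin{array}{c}
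\fbox{Lemma~\ref{lem:light}: light centers}\ +\
\fbox{Lemma~\ref{lem:cutoff}: analytic cutoff}\ \to\
\fbox{Theorem~\ref{thm:half}: \(\alpha>1/2\)}\\[1.2ex]
\fbox{Lemma~\ref{lem:sphere}: spherical inequality}\ \to\
\fbox{Theorem~\ref{thm:converse}: moments to gaps}\ \text{and}\
\fbox{Example~\ref{ex:parity}: failure at \(s=19\)}\\[1.2ex]
\fbox{Theorem~\ref{thm:transfer}: gaps to moments}\ +\ \text{the two rows above}\ \to\
\fbox{Theorem~\ref{thm:main}: the threshold}
\end{array}
\]
\caption{Structure of the proof. The first row makes \(s_c\) positive and the second makes it finite.}\label{fig:roadmap}
\end{figure}

\subsection{Relation to earlier work}\label{sec:related}

The recovery problem, the base \(q\) and the use of the Mehler kernel at variance \(s/2\) are due to Do and Dao \cite{DD26}. We use their lower bound on the line as stated in Lemma~\ref{lem:ratio}(3). Moment comparison inequalities for mixtures appear in \cite{WY20,DWYZ23}, and approximation by mixtures with few atoms in \cite{MWY25}. The passage from a minimax error to pairs with equal data is standard in optimal recovery \cite{TWW88}.

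Measures with a spectral gap have a long history on the line \cite{Log65,EN04}. Inequality \eqref{eq:alpha} is related in spirit to heat smoothing on tail spaces \cite{MN14,HMO17}, where the norms and the notion of gap are different.

Several of our tools are borrowed. The use of the Phragm\'en--Lindel\"of principle to remove dimensional factors from Gaussian bounds follows Coulhon and Sikora \cite{CS08}. The cutoff of Lemma~\ref{lem:cutoff} adapts the spectral projection argument for the quantum OR lemma of Harrow, Lin and Montanaro \cite{HLM17}. The weighted Poisson formula in Section~\ref{sec:half} is a Carleman formula \cite{Aiz93}. The telescoping series in Section~\ref{sec:converse} is Bernstein's method for inverse approximation theorems \cite{DL93}. We remove constants by the usual tensor power argument.

\section{Recovery model and preliminaries}\label{sec:model}

We write \(\gamma\) for the standard Gaussian law and its density, and \(Y,Z\) for standard Gaussian vectors. The constants \(c,C\) may change from line to line. They never depend on the dimension or the degree. Letters other than \(s,q,m,N,d,\alpha\) may be reused in different sections.

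\subsection{Witnesses}\label{sec:witnesses}

Call a probability measure \emph{admissible} if \(\int e^{|u|^2/(2s)}d\nu\le B\), where \(s>0\) and \(B>1\). A reconstruction maps the moments of total degree at most \(N\) to a probability distribution. The error \(E_{N,d}(s,B)\) is the infimum, over reconstructions, of the supremum over admissible \(\nu\) of the total variation distance to \(\nu*\gamma\).

A \emph{witness of order \(m\)} is a nonzero real signed measure \(\sigma\) with \(\|\sigma\|_s=\int e^{|u|^2/(2s)}d|\sigma|<\infty\) that annihilates all polynomials of degree below \(m\). Put
\[
\cR_{m,d}=\cR_{m,d}(s)=\sup_\sigma\frac{\|\sigma*\gamma\|_1}{\|\sigma\|_s},
\]
where the supremum is over witnesses of order \(m\) on \(\R^d\). We call the scale \(s\) \emph{dimension-free} if \(\cR_{m,d}(s)\le q^m\) for all \(m,d\ge1\).

\begin{lemma}[the witness ratio]\label{lem:ratio}\leavevmode
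\begin{enumerate}
\item \(\frac14\min(1,B-1)\,\cR_{m,d}\le E_{N,d}(s,B)\le B\,\cR_{m,d}\).
\item The ratio is at most one, is nondecreasing in \(d\), and satisfies \(\cR_{m+m',d+d'}\ge\cR_{m,d}\cR_{m',d'}\).
\item \(\cR_{m,1}\ge c\,q^m/\sqrt m\) for \(m\ge2\), with \(c>0\) universal.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Two distinct admissible laws with the same data differ by a witness of norm at most \(2B\). This gives the upper bound. For the lower bound we follow \cite{DD26}. Scale a witness \(\sigma=\sigma_+-\sigma_-\) to have norm \(\min(1,B-1)\). The measures \(\sigma_\pm\) have equal mass, so a common atom at zero completes them to admissible laws with the same data. The convolved laws are at distance \(\frac12\|\sigma*\gamma\|_1\), and every output is at least half that far from one of them.

(2) Convolution contracts total mass, and an embedding \(\R^d\subset\R^{d+1}\) changes neither norm. A tensor product of witnesses of orders \(m\) and \(m'\) has order \(m+m'\), and both norms multiply.

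(3) Theorem 4.5 of \cite{DD26} gives \(E_{N,1}(s,2)\ge c\,q^m/\sqrt{m+1}\) for \(N\ge1\). Apply (1).
\end{proof}

\subsection{Spectral gaps}\label{sec:gaps}

\begin{definition}[gap exponent]\label{def:gap}
For a finite complex measure on \(\R^d\) put \(\hat\rho(x)=\int e^{i\langle x,\xi\rangle}d\rho(\xi)\). We say that \(\rho\) has \emph{gap} \(R\ge0\) if \(\hat\rho(x)=0\) for \(|x|<R\). The \emph{gap exponent} \(\alpha\) is the largest number for which \eqref{eq:alpha} holds for all \(d\), all \(R\) and all measures with gap \(R\).
\end{definition}

If \(\rho\) has gap \(R\), then \(\rho^{\otimes k}\) has gap \(R\sqrt k\), and both sides of \eqref{eq:alpha} are raised to the power \(k\). To bound \(\alpha\) from below, it therefore suffices to prove the inequality for large \(R\) and up to an absolute constant factor.

\begin{lemma}[Phragm\'en--Lindel\"of]\label{lem:PL}
Let \(J\) be holomorphic with \(|J|\le1\) on \(\Re z>0\). If \(\tau>0\) and \(|J(z)|\le e^{-\tau z+o(z)}\) as \(z\to+\infty\) along the real axis, then \(|J(z)|\le e^{-\tau\Re z}\) on the whole half-plane.
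\end{lemma}

\begin{proof}
For \(0<\tau'<\tau\), the function \(e^{\tau'z}J(z)\) has exponential type and is bounded on the boundary of each of the two quadrants. By the Phragm\'en--Lindel\"of principle it is bounded in both. Its boundary values on the imaginary axis then bound it by one. Let \(\tau'\uparrow\tau\).
\end{proof}

\begin{remark}[the second moment]\label{rem:second}
Let \(\rho\) have gap \(R\) and norm one. The function \(J(z)=\iint e^{-|\xi-\xi'|^2/(2z)}d\rho(\xi)\,d\bar\rho(\xi')\) is bounded by one on \(\Re z>0\). For real \(z\) it equals \(\E|\hat\rho(Z/\sqrt z)|^2\le\Pr[|Z|\ge R\sqrt z]\). Lemma~\ref{lem:PL} gives \(\E|\hat\rho(Z)|^2\le e^{-R^2/2}\), so \(\alpha\ge1/2\). A fixed smooth bump translated to \([R,R+1]\) has second moment \(e^{-R^2/2-O(R)}\), so this exponent cannot be improved.
\end{remark}

\section{From spectral gaps to moment recovery}\label{sec:transfer}

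We write the density ratio of a convolved witness as a superposition of Fourier transforms with gaps. The term with gap \(R\) receives the weight \(\exp(\frac{s+1}{s+2}R^2/2)\), which must be offset by \eqref{eq:alpha}.

\begin{theorem}[transfer]\label{thm:transfer}
Let \(\frac{s+1}{s+2}<a\le1\) and \(\Gamma\ge1\). Suppose that \(\E|\hat\rho(Z)|\le\Gamma e^{-aR^2/2}\|\rho\|\) for every \(R\ge0\) and every measure on \(\R^d\) with gap \(R\). Then for all \(m\ge1\),
\[
\cR_{m,d}(s)\le C_{s,a}\,\Gamma\,\frac{q^m}{\sqrt m}.
\]
\end{theorem}

The factor \(m^{-1/2}\) comes from an oscillatory integral on one line.

\begin{lemma}[one line]\label{lem:line}
For \(0<\beta\le1\), \(p\ge0\), \(\lambda\in\R\) and \(m\ge1\), put \(A(\vartheta)=e^{11i\vartheta}\cos^3\vartheta\sin^6\vartheta\) and
\[
\phi_{p,\lambda}(z)=\int_0^\pi A(\vartheta)\exp\Big(\frac{i\beta pz}{\sin\vartheta}-i(p^2+\lambda)\cot\vartheta-im\vartheta\Big)\,d\vartheta,\qquad z\in\R .
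\]
Then \(\phi_{p,\lambda}(z)=\sum_{j=0}^2z^j\hat\rho_j(z)\) for measures \(\rho_j\) on \(\R\) with \(\|\rho_j\|\le C(1+|\lambda|)^2/\sqrt m\), where \(C\) is absolute.
\end{lemma}

\begin{proof}
Put \(\eta=p/\sin\vartheta\) and \(\Theta=-p^2\cot\vartheta-m\vartheta\), so that \(\Theta'=\eta^2-m\). Let \(Q=\sqrt m+i\Theta'\) and \(M=\sqrt m+\eta\). Direct differentiation gives
\[
|Q|\ge cM\big(1+|\eta-\sqrt m|\big),\qquad |\eta^{(k)}|+|Q^{(k)}/Q|\le CM\sin^{-k}\vartheta\quad(k=1,2).
\]
Use \(e^{i\Theta}=Q^{-1}(\sqrt m+\partial_\vartheta)e^{i\Theta}\) to integrate by parts twice. This applies the operator \(f\mapsto(\sqrt m-\partial_\vartheta)(f/Q)\) twice to \(Ae^{i\beta z\eta-i\lambda\cot\vartheta}\). The factor \(\sin^6\vartheta\) removes the boundary terms. Since \(|A^{(k)}|\le C|\cos\vartheta|\sin^4\vartheta\) for \(k\le2\), we obtain
\[
\phi_{p,\lambda}(z)=\sum_{j=0}^2z^j\int_0^\pi e^{i\beta z\eta}A_j(\vartheta)\,d\vartheta,\qquad
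|A_j|\le\frac{C(1+|\lambda|)^2|\cos\vartheta|}{(1+|\eta-\sqrt m|)^2},
\]
with \(A_j\) independent of \(z\). Let \(\rho_j\) be the image of \(A_j\,d\vartheta\) under \(\beta\eta\). After the substitution \(v=\sin\vartheta\) it remains to bound \(\int_0^1(1+|p/v-\sqrt m|)^{-2}dv\). The range \(\eta<\sqrt m/2\) contributes at most \(4/m\). On the rest, \(|dv|=v|d\eta|/\eta\le2|d\eta|/\sqrt m\), which contributes at most \(4/\sqrt m\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let \(\sigma\) be a witness of order \(m\) with \(\|\sigma\|_s\le1\). Split it into its even and odd parts under \(u\mapsto-u\). The part of parity \((-1)^{m+1}\) also annihilates degree \(m\). Treating it with \(m+1\) in place of \(m\), we may assume that \(\sigma\) has parity \((-1)^m\).

\emph{A generating function.} Put \(d\mu=e^{|u|^2/(2s)}d\sigma\). For \(|w|<1\) let \(\omega=(1+w^2)/(1-w^2)\) and
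\[
G=w^{-m}\int\exp\Big(\frac{2w}{1-w^2}\,\frac{\langle x,u\rangle}{\sqrt{s(s+2)}}-\frac{\omega|u|^2}{2s}\Big)\,d\mu(u).
\]
The coefficient of \(w^j\) in the integrand is \(e^{-|u|^2/(2s)}\) times a polynomial in \(u\) of degree at most \(j\). The integral therefore vanishes to order \(m\) at \(w=0\). By parity \(G\) is even in \(w\), so it is a holomorphic function \(G(\omega,x)\) on \(\Re\omega>0\). At \(w=q\) we have \(\omega=s+1\) and \(2w/(1-w^2)=\sqrt{s(s+2)}\). Hence
\begin{equation}\label{eq:target}
\|\sigma*\gamma\|_1=q^m\,\E|G(s+1,Z)| .
\end{equation}
Both numbers \(\omega\pm2w/(1-w^2)=(1\pm w)/(1\mp w)\) have positive real part. Maximizing over \(|u|\) thus bounds the integrand by \(e^{\lambda_x\Re\omega}\), where \(\lambda_x=|x|^2/(2s+4)\). The Schwarz lemma, applied to \(w^mGe^{-\lambda_x\omega}\), gives
\[
|G(\omega,x)|\le e^{\lambda_x\Re\omega}.
\]
By dominated convergence \(G\) extends continuously to the imaginary axis.

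\emph{Laplace inversion.} Let \(g(\omega)=c_s\omega^3(1+\omega)^{-11}\), normalized by \(g(s+1)=1\), and set
\[
W_\lambda(x)=\frac1{2\pi}\int_\R g(iy)\,G(iy,x)\,e^{-i\lambda y}\,dy .
\]
The function \(gGe^{-\lambda_x\omega}\) is \(O((1+|\omega|)^{-8})\) on the closed half-plane. The Paley--Wiener theorem shows that \(W_\lambda(x)=0\) for \(\lambda\ge\lambda_x\) and that
\begin{equation}\label{eq:laplace}
G(s+1,x)=\int_\R e^{(s+1)\lambda}\,W_\lambda(x)\,d\lambda .
\end{equation}
In particular \(W_\lambda\) vanishes for \(|x|<R_\lambda:=\sqrt{(2s+4)\lambda_+}\).

\emph{The size of each term.} On the boundary take \(w=e^{i\vartheta}\) with \(0<\vartheta<\pi\). Then \(\omega=i\cot\vartheta\), \(2w/(1-w^2)=i/\sin\vartheta\), and \(g(\omega)/\sin^2\vartheta\) is a constant multiple of \(A(\vartheta)\). Writing \(u=|u|e_u\) with \(|e_u|=1\), we get
\[
W_\lambda(x)=c'_s\int\phi_{|u|/\sqrt{2s},\,\lambda}\big(\langle x,e_u\rangle\big)\,d\mu(u),\qquad\beta=\sqrt{2/(s+2)} .
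\]
Fix a smooth compactly supported \(\kappa:\R\to[0,1]\) equal to one on \([-1,1]\), and let \(L=1+R_\lambda\). Multiplying \(\phi(z)\) by \(\kappa(z/L)\) and by \(1-\kappa(z/L)\) splits \(W_\lambda\) into \(W'+W''\).

The function \(z^j\kappa(z/L)\) is the transform of a measure of norm \(O(L^j)\). By Lemma~\ref{lem:line}, \(W'\) is the transform of a measure of norm at most \(C_s(1+|\lambda|)^3/\sqrt m\). That measure has gap \(R_\lambda\), because \(W''\) vanishes for \(|x|\le L\). The hypothesis therefore applies to \(W'\). For \(W''\) we use that each \(\langle Z,e_u\rangle\) is standard normal, together with \(\E[(1+Z_1^2)1_{|Z_1|>L}]\le CLe^{-L^2/2}\). Since \(a\le1\), the two bounds give
\[
\E|W_\lambda(Z)|\le C_s\Gamma\,(1+|\lambda|)^3\,m^{-1/2}\,e^{-a(s+2)\lambda_+}.
\]
Insert this in \eqref{eq:laplace} and \eqref{eq:target}. The integral converges because \(a(s+2)>s+1\).
\end{proof}

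\begin{corollary}[upper bounds]\label{cor:upper}\leavevmode
\begin{enumerate}
\item For every \(s>0\), \(\cR_{m,d}\le C_s(s+3)^{d/2}q^m/\sqrt m\).
\item If \(\frac{s+1}{s+2}<\alpha\), then \(\cR_{m,d}\le C_s\,q^m/\sqrt m\) for all \(m\) and \(d\).
\item If \(\frac{s+1}{s+2}\le\alpha\), then \(s\) is dimension-free.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Use \(\Pr[|Z|\ge R]\le(1-a)^{-d/2}e^{-aR^2/2}\) with \(a=(s+2)/(s+3)\).

(2) Take \(a=\min(\alpha,1)\) and \(\Gamma=1\).

(3) Under strict inequality, (2) gives \(\cR_{m,d}^k\le\cR_{km,kd}\le C_sq^{km}\), and we let \(k\to\infty\). In the case of equality, dilate a witness \(\sigma\) by a factor \(\theta<1\). The image \(\sigma_\theta\) has \(\|\sigma_\theta\|_{\theta^2s}=\|\sigma\|_s\), and \(\sigma_\theta*\gamma\to\sigma*\gamma\) in \(L^1\) as \(\theta\uparrow1\). Apply the strict case at the scale \(\theta^2s\).
\end{proof}

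\section{From moment recovery to spectral gaps}\label{sec:converse}

The condition in Corollary~\ref{cor:upper}(3) is also necessary.

\begin{theorem}[converse]\label{thm:converse}
If \(s\) is dimension-free, then \(\alpha\ge\frac{s+1}{s+2}\).
\end{theorem}

The link is an inequality for measures on spheres. We will use it at imaginary radii to prove the theorem, and at a real radius to show that large scales are not dimension-free.

\begin{lemma}[spherical inequality]\label{lem:sphere}
Let \(s\) be dimension-free. Let \(\pi\) be a complex measure of norm at most one on the unit sphere of \(\R^n\) that annihilates polynomials of degree below \(\ell\). For \(z\in\mathbb C\) put
\[
S(z)=\E\Big|\int e^{z\langle\theta,Z\rangle-z^2/2}\,d\pi(\theta)\Big| .
\]
Then for all \(y,\epsilon\ge0\),
\begin{align}
S(y)&\le\exp\Big(-\ell\epsilon+\frac{y^2}2\Big(\sinh^2\epsilon+\frac{\cosh^2\epsilon}{s+1}\Big)\Big),\label{eq:real}\\
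S(iy)&\le\exp\Big(-\ell\epsilon+\frac{y^2}2\Big(\cosh^2\epsilon+\frac{\sinh^2\epsilon}{s+1}\Big)\Big).\label{eq:imaginary}
\end{align}
\end{lemma}

\begin{proof}
Let \(h:\R^n\to[-1,1]\) be measurable and put \(F=h*\gamma\), an entire function. Duality between \(C_0(\R^n)\) and measures turns \(\cR_{j,n}\le q^j\) into the existence of a polynomial \(p_j\) of degree below \(j\) with
\[
|F(u)-p_j(u)|\le q^je^{|u|^2/(2s)}\qquad(u\in\R^n).
\]
Take \(p_0=0\) and put \(P_j(r)=\int(p_{j+1}-p_j)(r\theta)\,d\pi(\theta)\). This polynomial has degree at most \(j\) and is divisible by \(r^\ell\). For real \(r\),
\begin{equation}\label{eq:telescoping}
|P_j(r)|\le2q^je^{r^2/(2s)},\qquad\sum_{j\ge0}P_j(r)=\int F(r\theta)\,d\pi(\theta).
\end{equation}

We next bound \(P_j\) at a complex point \(z\). Its even and odd parts obey the same bound on the real line. Each has the form \(r^{\ell'}Q(r^2)\) with \(\ell'\in\{\ell,\ell+1\}\). Lift such a part to the plane by
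\[
\tilde P(u_1,u_2)=(u_1+iu_2)^{\ell'}Q(u_1^2+u_2^2).
\]
Then \(\tilde P\) has degree at most \(j\), and \(|\tilde P(u)|\le2q^je^{|u|^2/(2s)}\) on \(\R^2\). At the complex point \(u^*=z(\cosh\epsilon,-i\sinh\epsilon)\) it equals \(e^{\ell'\epsilon}z^{\ell'}Q(z^2)\).

Fix \(0<v<s/2\) and \(q^2<b<1\). The norm of \(\tilde P\) in \(L^2(N(0,vI_2))\) is at most \(C_{s,v}q^j\). For the orthonormal Hermite polynomials \(h_\beta\) in two variables, Mehler's formula at \((u,\bar u)\) reads
\[
\sum_\beta b^{|\beta|}\big|h_\beta(u/\sqrt v)\big|^2=\frac{e^{2D(u)}}{1-b^2},\qquad
D(u)=\frac b{2v}\Big(\frac{|\Re u|^2}{1+b}+\frac{|\Im u|^2}{1-b}\Big).
\]
By Cauchy--Schwarz, \(|P_j(z)|\le C(q/\sqrt b)^je^{-\ell\epsilon+D(u^*)}\). The series in \eqref{eq:telescoping} therefore converges locally uniformly on \(\mathbb C\), and the identity there extends to complex \(r\). Taking the supremum over \(h\), for real and imaginary parts separately, gives
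\[
S(z)\le C_{s,v,b}\,e^{-\ell\epsilon+D(u^*)}.
\]

To remove the constant, scale \(\pi^{\otimes k}\) by \(k^{-1/2}\) onto the unit sphere of \(\R^{nk}\). This measure annihilates degrees below \(k\ell\), and its function \(S\) takes the value \(S(z)^k\) at \(z\sqrt k\). Take \(k\)th roots and let \(k\to\infty\). Finally let \(v\uparrow s/2\) and \(b\downarrow q^2\), so that \(2D(u)\to|\Re u|^2/(s+1)+|\Im u|^2\). The choices \(z=y\) and \(z=iy\) give the two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let \(\rho\) be a measure on \(\R^d\) with gap \(R>0\) and norm one. For large \(y\), wrap \(\R^d\) onto the unit sphere of \(\R^{d+1}\) by
\[
\theta_y(\xi)=\Big(\cos\frac{|\xi|}y,\ \frac{\xi}{|\xi|}\sin\frac{|\xi|}y\Big),
\]
and let \(\pi\) be the image of \(\rho\). Let \(p\) be a polynomial of degree \(j<Ry\). The function \(p\circ\theta_y\) is bounded on \(\R^d\) and entire. Since \(|\Im\sqrt{z_1^2+\dots+z_d^2}|\le|\Im z|\), it is at most \(C_{p,y}(1+|z|)^je^{j|\Im z|/y}\) on \(\mathbb C^d\). By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor90}, its spectrum lies in the closed ball of radius \(j/y<R\). It is thus reproduced by convolution with an even Schwartz function whose spectrum lies inside the gap. That function convolves \(\rho\) to zero, so \(\int p\,d\pi=0\).

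Apply \eqref{eq:imaginary} with \(\ell=\lfloor Ry\rfloor\) and \(\epsilon=\frac{s+1}{s+2}R/y\), and divide by \(e^{y^2/2}\). With \(Z_0\) an additional standard Gaussian coordinate,
\[
\E\Big|\int e^{iy\langle\theta_y(\xi),(Z_0,Z)\rangle}d\rho(\xi)\Big|\le\exp\Big(-\ell\epsilon+\frac{s+2}{2(s+1)}\,y^2\sinh^2\epsilon\Big).
\]
As \(y\to\infty\) we have \(y\theta_y(\xi)-(y,0)\to(0,\xi)\). By dominated convergence the left side tends to \(\E|\hat\rho(Z)|\). The right side tends to \(\exp(-\frac{s+1}{s+2}R^2/2)\).
\end{proof}

\begin{example}[parity]\label{ex:parity}
The scale \(s=19\) is not dimension-free. Take \(\pi=(\delta_1-\delta_{-1})/2\) on the line, with \(\ell=1\), \(y=\sqrt2\) and \(e^{2\epsilon}=1+\sqrt2\). The left side of \eqref{eq:real} is \(\Pr[|Z_1|\le\sqrt2]>0.842\). The right side is
\[
(1+\sqrt2)^{-1/2}\exp\Big(\frac{\sqrt2-1}2+\frac{\sqrt2+1}{40}\Big)<0.841 .
\]
High dimension enters through the tensor powers in Lemma~\ref{lem:sphere}, which turn \(\pi\) into the parity measure on a cube.
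\end{example}

\section{Beyond the second moment}\label{sec:half}

\begin{theorem}[strict improvement]\label{thm:half}
The gap exponent satisfies \(\alpha>1/2\).
\end{theorem}

Throughout this section \(\rho\) has gap \(R\) and \(\|\rho\|\le1\). We fix the constants
\begin{equation}\label{eq:constants}
c_0=2^{-42},\qquad K=2^{65},\qquad a=2^{-206},\qquad t=2^{-124},
\end{equation}
and put \(r=R/512\) and \(\phi=aR^2\). We may assume \(\phi\ge1\). Besides smallness, the relations that matter are
\[
c_0K=2^{23},\qquad t\ge51200(K+2)a,\qquad t^2=c_0a .
\]
We will condition on a weak Gaussian view \(Y\) of \(Z\), with squared correlation about \(t\). Such a view can single out \(e^{ctR^2}\) directions, while it costs only \(e^{t^2R^2/2}\) in our estimates. The mass thresholds are placed between these two scales.

For \(\zeta=\tau+iy\ne-t\) and \(\Delta\in\R^d\) define the random variable
\[
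k_\zeta(\Delta)=\exp\Big(\frac{R^2\zeta}2-\frac{|\Delta|^2-2i\sqrt t\,\langle\Delta,Y\rangle}{2(t+\zeta)}\Big).
\]
Put \(\beta=\sqrt t\,y/|t+\zeta|^2\). Since \(\beta^2\le t/|t+\zeta|^2\),
\begin{equation}\label{eq:kernel}
|k_\zeta(\Delta)|\le\exp\Big(\frac\tau2\Big(R^2-\frac{|\Delta|^2}{|t+\zeta|^2}\Big)\Big)\cdot e^{\beta\langle\Delta,Y\rangle-\beta^2|\Delta|^2/2}.
\end{equation}
The last factor is the likelihood ratio of a Gaussian shifted by \(\beta\Delta\), so it has mean one. We regard functions of \(\zeta\) as taking values in the space \(L^1\) of integrable functions of \(Y\). Scalar theorems of complex analysis apply to them after testing against a bounded function \(h(Y)\).

\subsection{Light centers}\label{sec:light}

Call \(\xi_0\) \emph{\(a'\)-light} if \(|\rho|\) gives mass at most \(e^{-a'R^2}\) to the open ball of radius \(r\) about \(\xi_0\). Otherwise call it \emph{\(a'\)-heavy}.

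\begin{lemma}[light centers]\label{lem:light}
Let \(\Psi\) be entire on \(\mathbb C^d\) with \(|\Psi(z)|\le e^{b|\Im z|^2/2}\), where \(0\le b\le c_0\). Put
\[
f(\zeta)=\int k_\zeta(\xi-\xi_0)\,\Psi(\xi)\,d\rho(\xi).
\]
\begin{enumerate}
\item For \(\Re\zeta\ge0\) we have \(\E|f(\zeta)|\le e^{bR^2|t+\zeta|^2/2}\).
\item Suppose that \(\xi_0\) is \(a'\)-light with \(0<a'\le c_0\), and that \(\Re\zeta\ge1/2\) and \(|\zeta|\le8\). Then the bound in (1) holds with an additional factor \(2e^{-c_0a'R^2}\).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put \(\omega=t+\zeta\) and \(t_1=t+b|\omega|^2\). If \(\Re\omega\le t_1\), the claim follows from \eqref{eq:kernel}. Assume \(\Re\omega>t_1\). Fix \(h\) with \(|h|\le1\), and for \(\Re v>t_1\) define
\[
\Theta_v(\Delta)=e^{-\Delta\cdot\Delta/(2v)}\;\E\big[h(Y)e^{i\sqrt t\,\Delta\cdot Y/v}\big]\;\Psi\Big(\xi_0+\frac\omega v\Delta\Big),\qquad
J(v)=\int\Theta_v(\xi-\xi_0)\,d\rho(\xi).
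\]
The dot denotes the bilinear product. We have \(\E[hf(\zeta)]=e^{R^2\zeta/2}J(\omega)\). For real \(\Delta\),
\begin{equation}\label{eq:theta}
|\Theta_v(\Delta)|\le\exp\Big(-\frac{(\Re v-t_1)|\Delta|^2}{2|v|^2}\Big).
\end{equation}
So \(J\) is holomorphic and bounded by one.

For real \(v>t_1\) and \(p,p'\in\R^d\), the same three factors give
\[
|\Theta_v(p+ip')|\le\exp\Big(-\frac{v-t_1}{2v^2}|p|^2+\frac{v+t_1}{2v^2}|p'|^2\Big).
\]
Write \(\Theta_v(\Delta)=\int e^{i\langle x,\Delta\rangle}\check\Theta_v(x)\,dx\). A shift of contour in the inversion formula yields
\[
|\check\Theta_v(x)|\le\Big(\frac{v^2}{v-t_1}\Big)^{d/2}\exp\Big(-\frac{v^2|x|^2}{2(v+t_1)}\Big).
\]
The gap gives \(|J(v)|\le\int_{|x|\ge R}|\check\Theta_v|\le e^{-R^2v/2+o(v)}\) as \(v\to+\infty\) with \(d\) fixed. By Lemma~\ref{lem:PL}, the function \(\tilde J(v)=e^{R^2(v-t_1)/2}J(v)\) is bounded by one. Since \(\E[hf(\zeta)]=e^{bR^2|\omega|^2/2}\tilde J(\omega)\), this proves (1).

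(2) Let \(\epsilon=2^{-31}\) and \(\delta=2^{21}\epsilon^2a'\), so that \(\delta r^2/(8\epsilon^2)=a'R^2\). The hypotheses give \(t_1+\delta\le\epsilon\). On the segment \(\Re v=t_1+\delta\), \(|\Im v|\le\epsilon\) we thus have \(|v|\le2\epsilon\). Split the integral for \(J\) at \(|\xi-\xi_0|=r\). Lightness and \eqref{eq:theta} give
\[
|\tilde J(v)|\le2e^{R^2\delta/2-a'R^2}
\]
on this segment. In the half-plane \(\Re v>t_1+\delta\), the point \(\omega\) is at distance at least \(1/4\) from the boundary and at most \(9\) from every point of the segment. The segment therefore has harmonic measure at least \(\epsilon/1000\) at \(\omega\). By the two-constants theorem,
\[
|\tilde J(\omega)|\le2\exp\big(-a'R^2(\epsilon/1000-2^{20}\epsilon^2)\big)\le2e^{-c_0a'R^2}.\qedhere
\]
\end{proof}

\subsection{An analytic cutoff}\label{sec:cutoff}

We need a function that is close to one near the heavy points and close to zero far from them. It must take values in \([0,1]\) on real space, and its growth in complex space must not depend on \(d\). A sum of bumps can be exponentially large where the bumps overlap. We add projections instead, and then take a spectral projection of the sum.

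\begin{lemma}[analytic cutoff]\label{lem:cutoff}
Let \(\mathcal N\subset\R^d\) have at most \(e^\phi\) points. There is an entire function \(\chi\) with \(|\chi(z)|\le e^{\phi|\Im z|^2/(2r^2)}\) and \(0\le\chi\le1\) on \(\R^d\), such that for real \(\xi\),
\[
1-\chi(\xi)\le4e^{-\phi}\ \text{ if }\operatorname{dist}(\xi,\mathcal N)\le2r,\qquad
\chi(\xi)\le e^{-3\phi}\ \text{ if }\operatorname{dist}(\xi,\mathcal N)\ge8r .
\]
\end{lemma}

\begin{proof}
In the complex space \(L^2(\gamma)\) put \(\psi_z(x)=\exp(i\sqrt\phi\,z\cdot x/(2r))\), so that \(\|\psi_z\|^2=e^{\phi|\Im z|^2/(2r^2)}\). For \(n\in\mathcal N\) let \(\Pi_n\) be the orthogonal projection onto the multiples of \(\psi_n\) by polynomials of degree at most \(3\phi\). By the Hermite generating function, \(\|\Pi_n\psi_\xi\|^2=\Pr[X\le3\phi]\) for a Poisson variable \(X\) of mean \(\lambda=\phi|\xi-n|^2/(4r^2)\). Chernoff's inequality gives \(\Pr[X>3\phi]\le e^{2\lambda-3\phi}\) and \(\Pr[X\le3\phi]\le e^{3\phi-\lambda/2}\). Hence
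\[
\|(I-\Pi_n)\psi_\xi\|^2\le e^{-\phi}\ \text{ if }|\xi-n|\le2r,\qquad
\|\Pi_n\psi_\xi\|^2\le e^{-5\phi}\ \text{ if }|\xi-n|\ge8r .
\]
Let \(\Pi\) be the spectral projection of \(T=\sum_n\Pi_n\) for the eigenvalues at least \(e^{-\phi}\). Define \(\chi(z)=\langle\Pi\psi_z,\psi_{\bar z}\rangle\). This function is entire, has the stated growth, and equals \(\|\Pi\psi_\xi\|^2\in[0,1]\) at real points.

At distance at least \(8r\) from \(\mathcal N\), the operator inequality \(\Pi\le e^\phi T\) gives \(\chi\le e^{2\phi}e^{-5\phi}\). If \(|\xi-n|\le2r\), then \(\Pi_n\le T\) gives \(\|(I-\Pi)\Pi_n\|^2\le e^{-\phi}\). Therefore
\[
\|(I-\Pi)\psi_\xi\|\le\|(I-\Pi)\Pi_n\|+\|(I-\Pi_n)\psi_\xi\|\le2e^{-\phi/2}.\qedhere
\]
\end{proof}

Multiplication by \(\chi\) destroys the exact gap. At a center that is light by the stricter threshold \(Ka\), the gain from lightness exceeds this loss.

\begin{lemma}[the second threshold]\label{lem:second}
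Let \(\chi\) be as in Lemma~\ref{lem:cutoff} and let \(\xi_0\) be \(Ka\)-light. For \(0\le\tau\le1\) and \(|y|\le4\),
\[
\E\Big|\int k_{\tau+iy}(\xi-\xi_0)\,\chi(\xi)\,d\rho(\xi)\Big|\le e^{-2^{18}\phi\tau}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:light} with \(\Psi=\chi\) and \(b=\phi/r^2=2^{18}a\). Put \(A=bR^2/2=2^{17}\phi\), so that \(c_0K\phi=64A\). Part (1) gives \(\log\E|f(1+iy)|\le A(y^2+2)\) for all \(y\). For \(|y|\le7\), part (2) improves this to \(A(y^2-61)\). Together they give
\[
\log\E|f(1+iy)|\le2A(y^2-18)\qquad(y\in\R).
\]
By \eqref{eq:kernel}, \(\E|f|\le1\) on \(\tau=0\), and \(f\) is bounded on the strip \(0\le\tau\le1\). Consequently \(f(\zeta)\exp(2A(\zeta^3/3+17\zeta))\) is bounded on the strip and has norm at most one on both edges. The maximum principle gives
\[
\log\E|f(\tau+iy)|\le2A\tau\,(y^2-\tau^2/3-17),
\]
which is at most \(-2A\tau\) for \(|y|\le4\).
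\end{proof}

\subsection{Concentration on a rare event}\label{sec:rare}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
We construct an event \(\mathcal G\) of high probability on which the conditional second moment of \(\hat\rho(Z)\) is smaller than Remark~\ref{rem:second} allows.

\emph{The weak view.} Let \(\omega_0>1\) solve \(\omega_0^2=\omega_0+t\), and put \(\zeta_0=\omega_0-t=1-t^2/\omega_0^2\). Realize
\[
Z=\frac{\sqrt t}{\omega_0}\,Y+\frac1{\sqrt{\omega_0}}\,Y'
\]
with \(Y'\) an independent standard Gaussian vector. Then \(V=\E[|\hat\rho(Z)|^2\mid Y]\) satisfies
\begin{equation}\label{eq:V}
e^{R^2\zeta_0/2}\,V=\iint k_{\zeta_0}(\xi-\xi')\,d\rho(\xi)\,d\bar\rho(\xi').
\end{equation}
Lemma~\ref{lem:light}(1) with \(\Psi=1\) gives \(\E V\le e^{-R^2\zeta_0/2}\). That lemma also applies to integration in \(\xi'\), because \(\bar\rho\) has the same gap and variation as \(\rho\), and \(Y\) is symmetric.

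\emph{The good event.} Let \(\mathcal N\) be a maximal \(2r\)-separated set of \(a\)-heavy points, and \(\mathcal N'\) a maximal \(2r\)-separated set of \(Ka\)-heavy points. Within each set the open balls of radius \(r\) are disjoint, so \(|\mathcal N|\le e^\phi\) and \(|\mathcal N'|\le e^{K\phi}\). Every heavy point is within \(2r\) of the corresponding set. Let \(\mathcal G\) be the event that
\[
|\langle n-n',Y\rangle|\le\frac{\sqrt t\,R}{160}\,|n-n'|\qquad\text{for all }n\in\mathcal N,\ n'\in\mathcal N' .
\]
By \eqref{eq:constants},
\begin{equation}\label{eq:tail}
\Pr\big[Y_1\ge\sqrt t\,R/160\big]\le e^{-tR^2/51200}\le e^{-(K+2)\phi},
\end{equation}
so \(\Pr[\mathcal G^c]\le2e^{-\phi}\).

\emph{Removing the light points.} Let \(\chi\) be the cutoff for \(\mathcal N\), and set
\[
H(\zeta)=\iint k_\zeta(\xi-\xi')\,\chi(\xi)\,d\rho(\xi)\,d\bar\rho(\xi').
\]
The difference between \eqref{eq:V} and \(H(\zeta_0)\) carries the weight \(1-\chi(\xi)\). Integrate first in \(\xi'\). If \(\xi\) is \(a\)-heavy, use \(1-\chi(\xi)\le4e^{-\phi}\) and Lemma~\ref{lem:light}(1). If it is \(a\)-light, use Lemma~\ref{lem:light}(2). In both cases \(\Psi=1\), and we obtain
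\begin{equation}\label{eq:remove}
\E\big|e^{R^2\zeta_0/2}V-H(\zeta_0)\big|\le4e^{-c_0\phi}.
\end{equation}
The same order of integration gives \(\E|H(\zeta)|\le1\) on \(\Re\zeta\ge0\).

\emph{A weighted Poisson formula.} Put
\[
g(\zeta)=\frac\zeta{(1+\zeta)^2}-\frac{\zeta_0}{(1+\zeta_0)^2},\qquad P(\zeta)=\frac{\zeta_0}{\pi(\zeta_0^2-\zeta^2)},
\]
and define
\[
\Lambda f=\int_{1/4\le|y|\le4}f(iy)\,e^{\phi g(iy)}P(iy)\,dy .
\]
On the imaginary axis \(P\) is the Poisson kernel at \(\zeta_0\), and the first term of \(g\) has real part \(2y^2/(1+y^2)^2\). Hence \(\Re g(iy)\le-1/8\) when \(|y|\le1/4\) or \(|y|\ge4\). The Poisson formula for the bounded holomorphic function \(He^{\phi g}\) gives
\begin{equation}\label{eq:poisson}
\E|H(\zeta_0)-\Lambda H|\le e^{-\phi/8}.
\end{equation}

On the two rectangles \(|\tau|\le1/100\), \(1/4\le|y|\le4\), the function \(P\) is bounded and \(|g'|=|1-\zeta|/|1+\zeta|^3\le1\). Thus \(\Re g\le1\) on the rectangles and \(\Re g\le-1/10\) on their horizontal sides. Suppose that \(f\) is holomorphic on the right halves of both rectangles, or on the left halves, and continuous up to their boundaries. Moving the contour to the other three sides of each half shows that
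\begin{equation}\label{eq:shift}
\E|f(\zeta)|\le e^{-200\phi|\tau|}\ \text{ on these halves}\quad\Longrightarrow\quad\E|\Lambda f|\le Ce^{-\phi/10}.
\end{equation}

\emph{Four classes of pairs.} Write \(\Delta=\xi-\xi'\), and split \(H=H_1+H_2+H_3+H_4\) according to the first of the following conditions that a pair satisfies.

\begin{enumerate}
\item \emph{The point \(\xi'\) is \(Ka\)-light.} Integrate first in \(\xi\). Lemma~\ref{lem:second} gives the hypothesis of \eqref{eq:shift} on the right halves.

\item \emph{The distance \(|\Delta|\) is at most \(R/8\).} Since \(\Delta\) is bounded, \(H_2\) is holomorphic for \(\zeta\ne-t\). On the left halves \(|t+\zeta|\ge1/4\), so \eqref{eq:kernel} gives \(\E|H_2|\le e^{-3R^2|\tau|/8}\). Again \eqref{eq:shift} applies.

\item \emph{The point \(\xi\) is at distance at least \(8r\) from \(\mathcal N\).} Here \(\chi(\xi)\le e^{-3\phi}\) and \(\E|k_{iy}|\le1\). Hence \(\E|\Lambda H_3|\le e^{-2\phi}\).

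\item \emph{All remaining pairs.} There are \(n\in\mathcal N\) and \(n'\in\mathcal N'\) with \(|\Delta-(n-n')|\le10r\). Since \(|\Delta|>R/8=64r\), these centers are distinct, and the unit vector \(e\) along \(n-n'\) satisfies \(\langle\Delta,e\rangle\ge44r\ge R/16\). For \(\zeta=iy\) with \(1/4\le|y|\le4\) we have \(|\beta|\ge\sqrt t/5\). The shift \(\beta\Delta\) therefore moves \(\langle e,Y\rangle\) by at least \(\sqrt t\,R/80\). By \eqref{eq:kernel} and \eqref{eq:tail},
\[
\E\big[1_{\mathcal G}|k_{iy}(\Delta)|\big]\le\Pr[Y+\beta\Delta\in\mathcal G]\le e^{-2\phi},
\]
where \(\mathcal G\) is viewed as a subset of \(\R^d\). Hence \(\E[1_{\mathcal G}|\Lambda H_4|]\le e^{-\phi}\).
\end{enumerate}

\emph{Conclusion.} The four bounds give \(\E[1_{\mathcal G}|\Lambda H|]\le Ce^{-\phi/10}\). With \eqref{eq:poisson} and \eqref{eq:remove} we get \(\E[1_{\mathcal G}V]\le Ce^{-c_0\phi-R^2\zeta_0/2}\). By Cauchy--Schwarz on \(\mathcal G\) and on its complement,
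\[
\E|\hat\rho(Z)|\le\sqrt{\E[1_{\mathcal G}V]}+\sqrt{\Pr[\mathcal G^c]\,\E V}\le C\exp\Big(-\frac{R^2}4\,(1-t^2+2c_0a)\Big).
\]
The constant \(C\) is absolute and \(t^2=c_0a\). Tensor powers remove \(C\), so \(\alpha\ge(1+c_0a)/2\).
\end{proof}

\begin{remark}[size of the gain]\label{rem:size}
The constants in \eqref{eq:constants} give \(\alpha\ge1/2+2^{-249}\), and hence \(s_c\ge2^{-247}\) below. We have not optimized them. The proof shows that the critical scale is positive, and gives no useful estimate of its size.
\end{remark}

\section{The critical tail scale}\label{sec:main}

\begin{theorem}[the threshold]\label{thm:main}
We have \(1/2<\alpha<20/21\). Put \(s_c=(2\alpha-1)/(1-\alpha)\), so that \(0<s_c<19\). Let \(s>0\), \(B>1\) and \(N,d\ge1\).
\begin{enumerate}
\item If \(s\le s_c\), then \(E_{N,d}(s,B)\le Bq^m\).
\item If \(s<s_c\), then \(c\le\sqrt m\,q^{-m}E_{N,d}(s,B)\le C\).
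\item If \(s>s_c\), then \(c\,e^{c\min(d,N)}\le\sqrt m\,q^{-m}E_{N,d}(s,B)\le C\,e^{C\min(d,N)}\).
\end{enumerate}
The constants \(c,C>0\) depend only on \(s\) and \(B\). Consequently, for a sequence of dimensions \(d_N\), the limit \(E_{N,d_N}(s,B)^{1/m}\to q\) holds if and only if \(s\le s_c\) or \(d_N=o(N)\).
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:upper}(3) and Theorem~\ref{thm:converse}, a scale is dimension-free exactly when \(\frac{s+1}{s+2}\le\alpha\). Example~\ref{ex:parity} gives \(\alpha<20/21\), and Theorem~\ref{thm:half} gives \(\alpha>1/2\). The dimension-free scales therefore form the interval \((0,s_c]\).

By Lemma~\ref{lem:ratio}(1) it suffices to estimate \(\cR_{m,d}\). Part (1) is now immediate. Part (2) follows from Corollary~\ref{cor:upper}(2) and Lemma~\ref{lem:ratio}(2),(3). The upper bound in (3) follows from Corollary~\ref{cor:upper}(1) when \(d\le N\), and from \(\cR_{m,d}\le1\) when \(d>N\).

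For the lower bound in (3), choose \(m_0,d_0\ge1\) and \(\delta>0\) with \(\cR_{m_0,d_0}=e^\delta q^{m_0}\). This is possible because \(s\) is not dimension-free. Put
\[
k=\min\big(\lfloor(m-2)/m_0\rfloor,\ \lfloor(d-1)/d_0\rfloor\big).
\]
Use \(k\) blocks of dimension \(d_0\), and place the remaining order on one further coordinate. Lemma~\ref{lem:ratio}(2),(3) give
\[
\cR_{m,d}\ge\cR_{m_0,d_0}^k\,\cR_{m-km_0,1}\ge c\,e^{\delta k}\,\frac{q^m}{\sqrt m}.
\]
Finally \(k\ge\min(d,N)/\max(m_0,d_0)-1\). The last assertion follows by taking \(m\)th roots in (1), (3) and Lemma~\ref{lem:ratio}(3).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The tail scale decides how far the recovery theorems of \cite{DD26} extend. Below \(s_c\), the line is the worst case in every dimension up to a constant factor. Above \(s_c\), the error grows exponentially with the dimension until the dimension reaches the order of the degree. The threshold is determined by inequality \eqref{eq:alpha}, which involves neither moments nor a tail budget.

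The main open problem is the value of \(\alpha\). Our bounds leave a wide interval, and we do not know on which side of \(s_c\) the scale \(s=1\) lies. Two further questions are the exact base in proportional dimension for \(s>s_c\), and whether the factor \(m^{-1/2}\) remains uniform in the dimension at \(s=s_c\).

\end{document}
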